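# A Short Proof of an Achievability Bound for Type-Based Unsourced Multiple Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the random-coding bound of Krishnan, Okumus, Ngo, and Durisi for type-based unsourced multiple access over a Gaussian channel. The original proof restricts the noise to a high-probability set, on which a Chernoff exponent is shown to be monotone. We replace this analysis by one observation: for every noise realization, the perturbations that can mislead the decoder form a ball containing the origin. Every wrong candidate can therefore be rescaled to the worst-case distance before any estimate is made. The proof needs no differentiation, no truncation of the noise, and no concentration inequality. It yields the original bound with one additive penalty removed.

## I. Introduction

In many sensor networks, the receiver needs to know which values were reported and how often, but not who reported them. Its task is then to estimate the type, i.e., the empirical distribution, of the transmitted messages. Type-based unsourced multiple access (TUMA) models this task for devices that share a codebook and a channel. This paper simplifies the proof of the finite-blocklength achievability bound for TUMA obtained in [1].

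The unsourced multiple access (UMA) model is due to Polyanskiy [2], who analyzed it using Gaussian codebooks, Chernoff's bound, and Gallager's $\rho$-trick [3]. There, message collisions count as errors. As a result, all candidate lists with the same number of wrong messages have indicator vectors at the same Euclidean distance from the true one. This is no longer so when multiplicities must be estimated.

Estimation from types over a shared channel goes back to Mergen and Tong [4], and its unsourced version was formulated in [5]. Krishnan *et al.* [1] bound the error by sorting the wrong candidates into classes and lower-bounding the distance within each class. To substitute this lower bound into Chernoff's exponent, they need the exponent to decrease with the distance, which fails when the noise is large. They therefore truncate the noise, at the price of an additive penalty. Their later work [6] uses the tools of [2] for UMA with unequal path losses, without multiplicities. We know of no other proof of the bound in [1].

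*Contributions:* We prove [1, Th. 1] without the truncation penalty. The point is that the conditional pairwise error probability, unlike its Chernoff bound, is nonincreasing in the distance for *every* noise realization, simply because a ball is convex. What remains is one Gaussian integral, used twice, and an elementary count. The code ensemble, the classes, and the counting argument are those of [1], and the use of Chernoff's bound with the $\rho$-trick follows [1]–[3]. All steps are proved here.

*Notation:* We write $[k]=\{1,\dots,k\}$ and $x^+=\max\{x,0\}$. The Euclidean and $\ell_1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$. A vector $\boldsymbol n$ has support $\operatorname{Supp}(\boldsymbol n)$, and $\boldsymbol n_{\mathcal S}$ is its restriction to $\mathcal S$. The symbol $\mathcal N(\mathbf 0,\mathbf A)$ stands for the centered Gaussian law with covariance $\mathbf A$, and $\mathbb 1\{\cdot\}$ for an indicator. Logarithms are natural.

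## II. System Model

Each of $\mathrm K_{\rm a}$ users holds a message in $[\mathrm M]$, and exactly $\mathrm M_{\rm a}$ distinct messages occur. The receiver knows both numbers. If $n_m$ users hold message $m$, the multiplicity vector $\boldsymbol n=(n_1,\dots,n_{\mathrm M})$ belongs to

$$
\mathfrak P=\{\boldsymbol n\in\{0,1,2,\dots\}^{\mathrm M}:\ |\operatorname{Supp}(\boldsymbol n)|=\mathrm M_{\rm a},\ \|\boldsymbol n\|_1=\mathrm K_{\rm a}\}.
$$

All users apply the same encoder $\xi:[\mathrm M]\to\mathbb R^{\mathrm N}$. The receiver observes

$$
\boldsymbol Y=\sum_{m=1}^{\mathrm M}n_m\,\xi(m)+\boldsymbol Z,\qquad \boldsymbol Z\sim\mathcal N(\mathbf 0,\mathbf I_{\mathrm N}).
$$

The error of an estimate $\hat{\boldsymbol n}$ is the total variation distance between the two types,

$$
\mathbb{TV}(\boldsymbol n/\mathrm K_{\rm a},\hat{\boldsymbol n}/\mathrm K_{\rm a})=\frac{\|\boldsymbol n-\hat{\boldsymbol n}\|_1}{2\mathrm K_{\rm a}}.
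$$

**Definition 1** (*TUMA Code* [1]). An $(\mathrm M,\mathrm N,\mathrm P,\epsilon)$ TUMA code for $\boldsymbol n$ is an encoder with $\|\xi(m)\|^2\le \mathrm{NP}$ for all $m$, together with a decoder $\psi:\mathbb R^{\mathrm N}\to\mathfrak P$ whose estimate $\psi(\boldsymbol Y)$ has expected error at most $\epsilon$.

A decoder tailored to $\boldsymbol n$ would meet this definition trivially. As in [1], the bound is proved for a random code whose construction does not involve $\boldsymbol n$.

## III. A Random-Coding Bound for TUMA

**Theorem 1** (*Random-Coding Bound*). Fix $0<\mathrm P'<\mathrm P$ and $\boldsymbol n\in\mathfrak P$, and label the messages so that $\operatorname{Supp}(\boldsymbol n)=[\mathrm M_{\rm a}]$. There is an $(\mathrm M,\mathrm N,\mathrm P,\epsilon)$ TUMA code with

$$
\epsilon\le\sum_{t=1}^{\mathrm K_{\rm a}}\frac{t}{\mathrm K_{\rm a}}\,\tilde p_t+p_0. \tag{1}
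$$

The same bound holds for the average error of a random code whose distribution does not depend on $\boldsymbol n$. In (1), $p_0=\mathrm M_{\rm a}\,\mathbb P[\|\boldsymbol C_1\|^2>\mathrm{NP}]$ with $\boldsymbol C_1\sim\mathcal N(\mathbf 0,\mathrm P'\mathbf I_{\mathrm N})$, and

$$
\tilde p_t=\sum_{\ell=0}^{\mathrm M_{\rm a}}\ \sum_{\mathcal S\in\mathfrak S_\ell}\ \sum_{i=0}^{\mathrm M_{\rm a}-\ell}\ \sum_{\mathcal D\in\mathfrak D_i}\ \sum_{j=\ell}^{t-r}e^{\rho \mathrm NR-\mathrm NE_0}, \tag{2}
$$

where $\rho\in[0,1]$ may be chosen separately in each term. With the abbreviations

$$
r=\mathrm M_{\rm a}-\ell-i,\qquad s=\|\boldsymbol n_{\mathcal S}\|_1,\qquad u=s+\|\boldsymbol n_{\mathcal D}\|_1-t,
$$

the index sets are

$$
\begin{aligned}
\mathfrak S_\ell&=\{\mathcal S\subseteq[\mathrm M_{\rm a}]:\ |\mathcal S|=\ell,\ s\le t\},\\
\mathfrak D_i&=\{\mathcal D\subseteq[\mathrm M_{\rm a}]\setminus\mathcal S:\ |\mathcal D|=i,\ u\ge i\}.
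\end{aligned}
$$

The rate $R$ is given by $e^{\mathrm NR}=\mathrm M'\,\mathrm M^\ell/\ell!$, where

$$
\mathrm M'=\binom{j-1}{\ell-1}\binom{(t-j-1)^+}{(r-1)^+}\min\left\{\binom{t-s+(i-1)^+}{(i-1)^+},\binom{(u-1)^+}{(i-1)^+}\right\}. \tag{3}
$$

The exponent is $E_0=\rho a+\frac12\log(1-2\rho b)$, where, with $x=\mathrm P'c_{\min}$,

$$
a=\frac12\log(1+2x\lambda^*),\qquad b=\lambda^*\Big(1-\frac1{1+2x\lambda^*}\Big), \tag{4}
$$

$$
\lambda^*=\frac{x-2+\sqrt{(x-2)^2+4x(1+\rho)}}{4x(1+\rho)}, \tag{5}
$$

$$
\begin{aligned}
c_{\min}={}&\mathbb 1\{\ell>0\}\Big\lceil\frac{s^2}{\ell}\Big\rceil+\mathbb 1\{i>0\}\Big\lceil\frac{(t-s)^2}{i}\Big\rceil\\
&+\mathbb 1\{t>j\}\Big\lceil\frac{(t-j)^2}{r}\Big\rceil+\mathbb 1\{\ell>0\}\Big\lceil\frac{j^2}{\ell}\Big\rceil .
\end{aligned}\tag{6}
$$

*Degenerate terms.* We set $\binom{-1}{-1}=1$, which counts the empty tuple. A summand of (6) is zero when its indicator is zero. Terms of (2) with $\ell=0<j$ or $r=0<t-j$ describe no decoder output and are omitted; assigning them any nonnegative value would only weaken (1). In every remaining term, $t>j$ if and only if $r>0$, and $c_{\min}>0$ because the third or fourth summand of (6) is positive.

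The bound in [1, Th. 1], where $\mathcal D$ is called $\mathcal N$, is (1) with an additional term $p_1=e^{-\mathrm N\delta^2/8}$ and the restriction $\rho\ge\rho_{\min}>0$. Theorem 1 thus implies it for every choice of $\delta$ and $\rho_{\min}$.

Our proof differs from that of [1] in the point at which the distance is replaced by its lower bound. In [1], this happens after Chernoff's bound is applied. It then takes a derivative analysis [1, Lemma 3], the event $\|\boldsymbol Z\|^2\le \mathrm N(1+\delta)$, a choice of $\delta$ that suits all terms at once, and a chi-squared tail bound. We make the replacement in the error event itself, in (9) below, and all four steps disappear. Nor do we need the optimality of $\lambda^*$ established in [1, Lemma 2].

*Proof of Theorem 1.* We use two lemmas, proved in the appendices. Let $\mathbf C$ be an $\mathrm N\times\mathrm M$ matrix with independent $\mathcal N(0,\mathrm P')$ entries, independent of $\boldsymbol Z$. For $\Pi\subseteq\mathfrak P$, define the event

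$$
\mathcal E(\Pi)=\big\{\|\boldsymbol Z+\mathbf C(\boldsymbol n-\hat{\boldsymbol n})\|\le\|\boldsymbol Z\|\text{ for some }\hat{\boldsymbol n}\in\Pi\big\}.
$$

The first lemma bounds its probability using only the size of $\Pi$ and its distance from $\boldsymbol n$.

**Lemma 1.** Let $L,c>0$ and $\rho\in[0,1]$. If $|\Pi|\le L$ and $\|\boldsymbol n-\hat{\boldsymbol n}\|^2\ge c$ for all $\hat{\boldsymbol n}\in\Pi$, then

$$
\mathbb P[\mathcal E(\Pi)]\le L^\rho e^{-\mathrm NE_0},
$$

where $E_0$ is evaluated at $x=\mathrm P'c$.

*Proof:* The argument is given in Appendix A.

The second lemma supplies the sets to which the first is applied.

**Lemma 2.** The set $\mathfrak P\setminus\{\boldsymbol n\}$ is a union of classes $\Pi_\eta$, indexed by the tuples $\eta=(t,\ell,\mathcal S,i,\mathcal D,j)$ occurring in (1)–(2), such that $|\Pi_\eta|\le e^{\mathrm NR}$ and every $\hat{\boldsymbol n}\in\Pi_\eta$ satisfies

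$$
\|\boldsymbol n-\hat{\boldsymbol n}\|_1=2t,\qquad\|\boldsymbol n-\hat{\boldsymbol n}\|^2\ge c_{\min}.
$$

*Proof:* The argument is given in Appendix B.

*1) Codebook Generation:* Let $\boldsymbol C_m$ be the $m$th column of $\mathbf C$. Set $\xi(m)=\boldsymbol C_m$ if $\|\boldsymbol C_m\|^2\le\mathrm{NP}$, and $\xi(m)=\mathbf 0$ otherwise.

*2) Decoder:* The estimate $\hat{\boldsymbol N}$ minimizes $\|\boldsymbol Y-\mathbf C\hat{\boldsymbol n}\|$ over $\hat{\boldsymbol n}\in\mathfrak P$, with ties broken in a fixed order.

*3) Error Analysis:* Let $\mathcal O$ be the event that $\|\boldsymbol C_m\|^2>\mathrm{NP}$ for some $m\in[\mathrm M_{\rm a}]$, so that $\mathbb P[\mathcal O]\le p_0$. Outside $\mathcal O$ we have $\boldsymbol Y=\mathbf C\boldsymbol n+\boldsymbol Z$. Since $\hat{\boldsymbol N}$ fits $\boldsymbol Y$ at least as well as $\boldsymbol n$ does, $\hat{\boldsymbol N}\in\Pi_\eta$ then implies $\mathcal E(\Pi_\eta)$. Hence, by Lemma 2,

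$$
\frac{\|\boldsymbol n-\hat{\boldsymbol N}\|_1}{2\mathrm K_{\rm a}}\le\mathbb 1\{\mathcal O\}+\sum_\eta\frac{t}{\mathrm K_{\rm a}}\,\mathbb 1\{\mathcal E(\Pi_\eta)\}.
$$

Take expectations and apply Lemma 1 to each class, with $L=e^{\mathrm NR}$ and $c=c_{\min}$. This gives (1) for the average over $\mathbf C$, and hence for at least one realization of $\mathbf C$. ∎

The bound depends on $\boldsymbol n$ only through the values of its nonzero entries. The last step therefore also gives a single codebook that satisfies (1) on average when these values are placed among the $\mathrm M$ messages according to any given distribution.

## IV. Numerical Implications

The effect of removing $p_1$ can be assessed without simulation. The statement of [1, Th. 1] allows $0<\delta<1/(2\min\lambda^*)-1$, where the minimum is over all terms and all $\rho\in[\rho_{\min},1]$. By (7) below, this minimum is $1/4$ and is attained at $\rho=1$. So $\delta\in(0,1)$ and $p_1>e^{-\mathrm N/8}$. (The argument in [1, App. C] uses the largest $\lambda^*$ instead, which gives a shorter interval. Theorem 1 covers both versions.)

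At the blocklength $\mathrm N=38\,400$ used in [1], the choice $\delta=1/2$ gives $p_1=e^{-1200}$, so the gain over the stated bound is negligible. It matters only for short codes. For example, if $\mathrm N\le23$, then $p_1>0.05$ at every power. In contrast, (1) has no error floor. For $\rho=1$ we have $E_0=\frac12\log(1+\mathrm P'c_{\min}/4)$, so with $\mathrm P'=\sqrt{\mathrm P}$ the right-hand side of (1) vanishes as $\mathrm P\to\infty$, for every fixed $\mathrm N$.

## V. Conclusion

The TUMA achievability bound follows from the convexity of a ball, a Gaussian integral, and a count of integer tuples, and it holds without a truncation penalty. Lemma 1 uses no structure of the candidate set beyond its size and its distance from the transmitted vector. It may therefore also be useful when the numbers of users and messages are unknown.

## Appendix A: Proof of Lemma 1

Write $x=\mathrm P'c$ and $\lambda=\lambda^*$. The radicand in (5) equals $x^2+4\rho x+4$, which lies between $(\rho x+2)^2$ and $(x+2)^2$. Thus

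$$
\frac14\le\lambda\le\frac1{2(1+\rho)}. \tag{7}
$$

By (4), $0<b<\lambda\le1/2$, and so $2\rho b<1$. Also, completing the square in each coordinate shows that, for $\boldsymbol V\sim\mathcal N(\mathbf 0,\alpha\mathbf I_{\mathrm N})$ and $1+2\alpha\theta>0$,

$$
\mathbb E\big[e^{-\theta\|\boldsymbol z+\boldsymbol V\|^2}\big]=(1+2\alpha\theta)^{-\mathrm N/2}\exp\Big(-\frac{\theta\|\boldsymbol z\|^2}{1+2\alpha\theta}\Big). \tag{8}
$$

Fix any $\boldsymbol z\in\mathbb R^{\mathrm N}$ and $\hat{\boldsymbol n}\in\Pi$, and let $\boldsymbol d=\boldsymbol n-\hat{\boldsymbol n}$. The ball

$$
\mathcal B=\{\boldsymbol v:\|\boldsymbol z+\boldsymbol v\|\le\|\boldsymbol z\|\}
$$

is convex and contains $\mathbf 0$. Since $\sqrt c/\|\boldsymbol d\|\le1$,

$$
\mathbf C\boldsymbol d\in\mathcal B\quad\Longrightarrow\quad\boldsymbol V:=\frac{\sqrt c}{\|\boldsymbol d\|}\,\mathbf C\boldsymbol d\in\mathcal B. \tag{9}
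$$

The vector $\boldsymbol V$ has law $\mathcal N(\mathbf 0,x\mathbf I_{\mathrm N})$, whichever $\hat{\boldsymbol n}$ we started from. Chernoff's bound, (8), and (4) give

$$
\mathbb P[\mathbf C\boldsymbol d\in\mathcal B]\le\mathbb P[\boldsymbol V\in\mathcal B]\le\mathbb E\big[e^{\lambda(\|\boldsymbol z\|^2-\|\boldsymbol z+\boldsymbol V\|^2)}\big]=e^{b\|\boldsymbol z\|^2-\mathrm Na}.
$$

Because $\mathbf C$ is independent of $\boldsymbol Z$, the union bound and the inequality $\min\{1,y\}\le y^\rho$ (Gallager's $\rho$-trick) yield

$$
\mathbb P[\mathcal E(\Pi)\mid\boldsymbol Z]\le L^\rho e^{-\mathrm N\rho a}\,e^{\rho b\|\boldsymbol Z\|^2}.
$$

Finally, (8) with $\alpha=1$, $\boldsymbol z=\mathbf 0$, and $\theta=-\rho b$ gives $\mathbb E[e^{\rho b\|\boldsymbol Z\|^2}]=(1-2\rho b)^{-\mathrm N/2}$. Averaging over $\boldsymbol Z$ proves the lemma. ∎

## Appendix B: Proof of Lemma 2

This is a condensed form of the argument for [1, Lemmas 1 and 4]. Let $\hat{\boldsymbol n}\in\mathfrak P\setminus\{\boldsymbol n\}$. Since $\boldsymbol n$ and $\hat{\boldsymbol n}$ both sum to $\mathrm K_{\rm a}$,

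$$
t:=\sum_m(n_m-\hat n_m)^+=\sum_m(\hat n_m-n_m)^+ \tag{10}
$$

belongs to $[\mathrm K_{\rm a}]$, and $\|\boldsymbol n-\hat{\boldsymbol n}\|_1=2t$. Split the union of the two supports into four blocks, and call the sum of $|n_m-\hat n_m|$ over a block its *mass*.

| Block | Condition on $m$ | Size | Mass |
|---|---|---|---|
| $\mathcal S$ (missed) | $n_m>\hat n_m=0$ | $\ell$ | $s$ |
| $\mathcal D$ (deflated or exact) | $n_m\ge\hat n_m>0$ | $i$ | $t-s$ |
| $\mathcal I$ (inflated) | $\hat n_m>n_m>0$ | $r$ | $t-j$ |
| $\mathcal F$ (false) | $\hat n_m>n_m=0$ | $\ell$ | $j$ |

Here we define $\ell=|\mathcal S|$, $i=|\mathcal D|$, and $j=\|\hat{\boldsymbol n}_{\mathcal F}\|_1$. The other sizes follow because $\mathcal S,\mathcal D,\mathcal I$ partition $[\mathrm M_{\rm a}]$ and the two supports are equally large. The masses follow from (10). In particular, $\|\hat{\boldsymbol n}_{\mathcal D}\|_1=\|\boldsymbol n_{\mathcal D}\|_1-(t-s)=u$. Let $\Pi_\eta$ consist of all $\hat{\boldsymbol n}$ that produce the tuple $\eta=(t,\ell,\mathcal S,i,\mathcal D,j)$.

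*Range of $\eta$.* Masses are nonnegative, so $s\le t$. The vectors $\hat{\boldsymbol n}_{\mathcal D}$, $(\hat{\boldsymbol n}-\boldsymbol n)_{\mathcal I}$, and $\hat{\boldsymbol n}_{\mathcal F}$ have positive integer entries, so $u\ge i$, $t-j\ge r$, and $j\ge\ell$. An empty block has mass zero, so $\eta$ is not an omitted tuple. Hence $\eta$ occurs in (1)–(2).

*Distance.* On a block of size $k\ge1$ and mass $w$, the sum of $(n_m-\hat n_m)^2$ is at least $w^2/k$ by the Cauchy–Schwarz inequality. Being an integer, it is at least $\lceil w^2/k\rceil$. Summing over the nonempty blocks gives $\|\boldsymbol n-\hat{\boldsymbol n}\|^2\ge c_{\min}$.

*Cardinality.* For $k\ge1$, the number of $k$-tuples with sum $w$ is $\binom{w-1}{k-1}$ for positive integers and $\binom{w+k-1}{k-1}$ for nonnegative integers. The tuple $\eta$ fixes $\mathcal S$, $\mathcal D$, and $\mathcal I$, so a member of $\Pi_\eta$ is determined by:

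- the set $\mathcal F$, with at most $\mathrm M^\ell/\ell!$ choices;
- the positive tuple $\hat{\boldsymbol n}_{\mathcal F}$, with $\binom{j-1}{\ell-1}$ choices;
- the positive tuple $(\hat{\boldsymbol n}-\boldsymbol n)_{\mathcal I}$, with $\binom{t-j-1}{r-1}$ choices;
- either one of the nonnegative tuple $(\boldsymbol n-\hat{\boldsymbol n})_{\mathcal D}$ and the positive tuple $\hat{\boldsymbol n}_{\mathcal D}$, with at most $\min\big\{\binom{t-s+i-1}{i-1},\binom{u-1}{i-1}\big\}$ choices.

For an empty block there is a single choice instead, and the corresponding factor of (3) equals one. Multiplying the counts gives $|\Pi_\eta|\le\mathrm M'\,\mathrm M^\ell/\ell!=e^{\mathrm NR}$. ∎
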